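\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ap}{\mathrm{ap}}
\newcommand{\rend}{\hfill$\clubsuit$}
\DeclareMathOperator{\supp}{supp}
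\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Inviscid Damping and Infinite Cascades for a Family of Small Solutions of the Serre-Green-Naghdi Equations over Analytic Bathymetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short waves in the Serre-Green-Naghdi (SGN) equations oscillate at a frequency fixed by the local depth. Over a variable bottom the linearized equations therefore have a band of essential spectrum, even in a closed basin. We prove that this band produces inviscid damping and an infinite cascade in the full nonlinear equations. The setting is planar flow between two walls, or axisymmetric flow in an annulus, over any positive, real-analytic, nonconstant depth.

Take an amplitude profile that lies in every Gevrey class of index greater than one and is supported away from a closed countable set determined by the bottom. For each small multiple of this profile we construct a smooth solution for all $t\ge0$, with initial data tending to rest in $C^\infty$ as the multiple tends to zero. The velocity decays like $1/t$, the wave height does not decay, and the $H^k$ norm of the surface grows exactly like $t^k$. The same holds over even periodic bottoms. The solutions are constructed from their behavior at $t=\infty$; we do not claim that all small data behave in this way.
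\end{abstract}

\section{Introduction}\label{sec:intro}

Depth-averaged models are the standard tool for computing long waves over coastal topography. Among them, the equations of Serre \cite{Serre}, Su and Gardner \cite{SG}, and Green and Naghdi \cite{GN} add the leading dispersive correction to shallow water theory without restricting the wave amplitude. Dispersion counteracts nonlinear steepening. One might therefore expect a small, smooth disturbance of a lake at rest to keep a gentle slope, and to remain computable on a fixed mesh.

With gravity set to one, the SGN dispersion relation at depth $h$ is
\[
\lambda^2=\frac{hk^2}{1+h^2k^2/3}\ \longrightarrow\ \frac3h\qquad (k\to\infty).
\]
A bounded frequency is convenient for time-stepping. It also means that short waves hardly propagate: each fluid column moves up and down at the frequency $\sqrt{3/h}$. Over a sloping bottom, neighboring columns have different frequencies and drift out of phase.

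This paper grew out of an observation of Feng, Shirokoff and Choi \cite{FSC}. They precondition the SGN constraint operator $\cG_{\eta,h}$, where $\eta$ is the water depth, by $\sigma^\star I-\alpha^\star\nabla(\nabla\cdot)$. In a one dimensional test they find numerical evidence of continuous spectrum filling roughly $[0.03,0.3]$. Weyl's theorem explains this interval (compare \cite{GMNS}). In one dimension both quadratic forms are compact perturbations of their top order parts, so the essential spectrum is the range of $\eta^3/(3\alpha^\star)$, which is about $[0.033,0.263]$ in their example. Now replace the preconditioner by the potential energy $\int|(hu)_x|^2$. The same argument shows that the squared frequencies of the lake at rest have essential spectrum equal to the range of $3/h$. The band is thus a feature of the dynamics as well as of the solver. Our aim is to find out what it does to nonlinear solutions over infinite time.

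\subsection{Prior Work on Long-Time Dynamics}

Well-posedness of the SGN equations on finite time intervals is established in \cite{ASL,DI}, and with a shoreline in \cite{LM}. Possible singularities are studied analytically in \cite{BG} and numerically in \cite{DK}. We know of no earlier construction of damped SGN solutions in a bounded basin, or of global smooth SGN solutions with unbounded Sobolev norms.

The closest physical analogue is a cold plasma of nonuniform density. There Dawson \cite{Dawson} described phase mixing, and Barston \cite{Barston} and Sedl\'a\v{c}ek \cite{Sedlacek} analyzed the continuous spectrum and the resulting linear damping. Colin de Verdi\`ere and Saint-Raymond \cite{CdVSR} showed how the continuous spectrum of an operator of order zero creates small scales in linear internal waves. Nonlinear damping is known for the Vlasov--Poisson and Euler equations \cite{MV,BM}. The strategy of prescribing the final state and solving backward in time was applied to Landau damping by Caglioti and Maffei \cite{CM}; see \cite{IPWW} for a sharp Gevrey version.

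Unbounded Sobolev growth has been proved for several semilinear Hamiltonian equations \cite{HPTV,Chen1,Chen2}. For water waves with constant vorticity, Langella, Maspero, Murgante and Terracina \cite{LMMT} obtain large growth on finite time intervals. The solutions constructed here belong to a quasilinear water wave model on a compact domain, and they grow for all time at an exact polynomial rate.

\subsection{Contribution and Organization of the Paper}

The main result, Theorem~\ref{thm:main}, concerns planar or axisymmetric flow between walls over a positive, analytic, nonconstant depth. For a class of Gevrey profiles $a$ that is dense in $L^2$, and for $\eps$ small depending on $a$, it provides exact global solutions whose elevation and velocity behave like
\[
\zeta\approx\eps\,a(x)\cos\big(\omega_\eps(x)t\big),\qquad \omega_\eps=\sqrt{3/h}+O(\eps^2),\qquad u=O(\eps/t).
\]
Two consequences follow in these geometries.
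\begin{enumerate}
\item The lake at rest is nonlinearly unstable in $H^k$ for every $k\ge1$. Data arbitrarily close to it in $C^\infty$ produce surface slopes that tend to infinity.
\item No fixed finite dimensional space approximates these solutions for all time, although the conditioning bound of \cite{FSC} stays uniformly bounded along them.
\end{enumerate}

The difficulty is that $\zeta$ and $u_x$ do not decay, so the nonlinearity never switches off. A direct estimate lets errors grow exponentially in $t$, while our approximate solutions are only subexponentially accurate. We close this gap from both sides. First we build approximate solutions with residual $\exp(-t^\mu)$ for any $\mu<1$. Then we prove that the linearized flow grows backward in time no faster than $\exp(Ct^\vartheta)$ for some $\vartheta<1$.

Section~\ref{sec:sgn} rewrites the equations as a continuum of oscillators coupled by a constraint, and \S\ref{sec:back} describes the limiting state. The main theorem is stated in \S\ref{sec:main}. In \S\ref{sec:constr} it is deduced from three propositions, which are proved in the Appendices.

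\section{The Serre-Green-Naghdi Equations in a Basin}\label{sec:sgn}

We first fix the geometry (\S\ref{ss:geom}) and then pass to a constraint form in the mass coordinate (\S\ref{ss:mass}).

\subsection{Planar and Axisymmetric Flows}\label{ss:geom}

Let $h$ be the depth at rest, $\zeta$ the surface elevation, $\eta=h+\zeta$, and $\mathbf u$ the depth-averaged velocity. With a dot denoting $\pa_t+\mathbf u\cdot\nabla$, the SGN equations are
\begin{equation}\label{sgn}
\dot\eta+\eta\nabla\cdot\mathbf u=0,\qquad
\eta\dot{\mathbf u}+\nabla\hat p=\eta\big(1+\tfrac12\ddot\eta-\ddot h\big)\nabla h,\qquad
\hat p=\eta^2\big(\tfrac12+\tfrac13\ddot\eta-\tfrac12\ddot h\big).
\end{equation}
This is the system of \cite{FSC}, whose quantities $G$ and $F$ are $-\ddot\eta/\eta$ and $\ddot h$. No mild slope approximation is made.

We consider flows that depend on one variable $x\in[x_0,x_1]$. For $d=1$ the basin is this interval. For $d=2$ it is the annulus $0<x_0\le|\mathbf x|\le x_1$, with $x=|\mathbf x|$ and a radial velocity. In both cases the velocity is a scalar $u$, and $u=0$ at the walls $x_0,x_1$. Throughout we assume that
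\begin{equation}\label{hyp}
h\ \text{ is positive, real-analytic and nonconstant on }[x_0,x_1].
\end{equation}

\subsection{Constraint Form in the Mass Coordinate}\label{ss:mass}

Lagrangian descriptions of \eqref{sgn} are classical \cite{MS,LM}. Label each column by $m=\int_{x_0}^x\eta\,x^{d-1}\du x\in[0,M]$, where $M=\int_{x_0}^{x_1}h\,x^{d-1}\du x$, and let $\xi(m)$ be its position at rest. Its position $x(m,t)$ satisfies
\[
x_m=\frac1{x^{d-1}\eta},\qquad x_{tt}+x^{d-1}\hat p_m=\big(1+\tfrac12\eta_{tt}-h_{tt}\big)h',
\]
where $h_{tt}=\pa_t^2\,h(x(m,t))$. Introduce
\[
\ell=\sqrt{1+\tfrac14h'^2},\qquad s=\int_{x_0}^x\ell,\qquad Y=\frac{\eta-\frac32h}{\sqrt3},\qquad p=\frac{x^{d-1}\hat p}{\ell},\qquad z=(s,p).
\]
Regard $x$ as a function of $s$, and $\eta=\sqrt3\,Y+\frac32h$ as a function of $(Y,s)$. Set
\[
H(Y,z)=p\,f(Y,s)+\tfrac12\eta-h,\qquad f=\frac{\ell}{x^{d-1}\eta},\qquad
\mJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mE=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
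\]
The formula for $\hat p$ reads $Y_{tt}=\sqrt3(\hat p/\eta^2-\frac12)$. Hence $1+\frac12\eta_{tt}-h_{tt}=\frac14+\frac32\hat p/\eta^2-\frac14h_{tt}$. Since $x_{tt}+\frac14h'h_{tt}=\ell s_{tt}$, the equations become
\begin{equation}\label{sys}
Y_{tt}+H_Y(Y,z)=0,\qquad \mJ z_m+\mE z_{tt}+H_z(Y,z)=0,
\end{equation}
with $s$ fixed at $m=0$ and $m=M$. We will use that
\[
H_{YY}=6\hat p/\eta^3,\qquad H_{Yp}=f_Y\neq0,\qquad H_{pp}=0 .
\]
The lake at rest is an analytic steady solution $(Y_0(m),z_0(m))$, with $\hat p=h^2/2$. On it $H_{YY}=\omega_0^2$, where $\omega_0(m)=\sqrt{3/h(\xi(m))}$.

The function $s$ determines the other unknowns. The equation $s_m=f(Y,s)$ gives $Y$, and the first equation of \eqref{sys} then gives $p$. What remains is
\begin{equation}\label{ode}
\cP(s):=s_{tt}+p_m+H_s=\cG(s)s_{tt}+\mathcal N(s,s_t)=0,
\end{equation}
where
\[
\cG=1+D^*D,\qquad D\sigma=\frac{\sigma_m-f_s\sigma}{f_Y}.
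\]
Here $\cG$ is the constraint operator of \cite{FSC} in the present variables. It is coercive on $H^1_0(0,M)$, uniformly for $s$ in a $C^1$ neighborhood of rest. For $k\ge1$, $\cP$ is a smooth function of $(s,s_t,s_{tt})\in(H^{k+1})^3$ with values in $H^{k-1}$, and $\cG$ is an isomorphism from $H^{k+1}\cap H^1_0$ to $H^{k-1}$. So \eqref{ode} is a smooth ordinary differential equation for $(s,s_t)$ in $H^{k+1}$.

The linearization of \eqref{sys}, for perturbations $y$ of $Y$ and $v=(\sigma,\pi)$ of $z$, is
\begin{equation}\label{lin}
y_{tt}+Qy+b\cdot v=0,\qquad \mJ v_m+\mE v_{tt}+\mC v+by=0,\qquad \sigma|_{m=0,M}=0,
\end{equation}
where $Q=H_{YY}$, $b=H_{Yz}$ and $\mC=H_{zz}$.

\section{Mathematical Background for the Limiting State}\label{sec:back}

For a $2\pi$-periodic function $g(\theta)$ we write $\av g$ for its mean and $\Pi g=\av{e^{-i\theta}g}$. We write $\pa_\theta^{-1}g$ for the zero-mean primitive of $g-\av g$. Constants may depend on the bottom and on the amplitude profile, but not on $\eps$ or $t$ unless this is stated.

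\subsection{A Single Column}

For fixed $z$ near $z_0([0,M])$, the equation $Y_{tt}+H_Y=0$ is an analytic oscillator with a nondegenerate center $Y_*(z)$. Let $P=Y_t$, let $I$ be the action, and measure the angle from the turning point with $Y>Y_*$. Let $w\in\mathbb C$ have modulus $\sqrt{2I}$ and this angle as argument. Then $(Y,P)\mapsto w$ preserves area, turns $P\mapsto-P$ into complex conjugation, and gives
\begin{equation}\label{aa}
w_t=i\,\Omega(z,|w|^2)\,w,\qquad Y=\cY(z,w)=Y_*(z)+\Omega(z,0)^{-1/2}\re w+O(|w|^2).
\end{equation}

These maps are real-analytic in all variables, including at $w=0$. To recall why, write $H(Y,z)-H(Y_*,z)=U^2/2$ with $U$ analytic and increasing in $Y$, and put $U-iP=Re^{i\varphi}$. Along the flow $R$ is constant and $\du t=Y_U(R\cos\varphi)\du\varphi$. Termwise integration shows that $\arg w-\varphi$ is analytic in $(U,P)$ and odd in $P$, and that $I/R^2$ is a positive analytic function of $R^2$.

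Below, $w_z$ and $w_P$ are partial derivatives of $w$ as a function of $(Y,P,z)$.

\begin{lemma}[Two cancellations]\label{lem:cancel}
Fix $z$ and a small $W\in\mathbb C$, and evaluate all functions at $w=We^{i\theta}$. Then
\[
\Pi[w_z]=0,\qquad \Pi\big[w_P\,H_{Yz}\cdot\mJ\,\pa_\theta^{-1}H_z\big]=0 .
\]
\end{lemma}

\begin{proof}
After a shift of $\theta$ we may take $W>0$. Then $W\,\Pi g=\av{\bar wg}$, and $\bar w\du w=\du I+2iI\du(\arg w)$.

Since $\arg w$ is odd in $P$, its $z$-derivative is odd in $\theta$ and its $P$-derivative is even. Also $H_{Yz}$ is even in $\theta$ and $\pa_\theta^{-1}H_z$ is odd. So both imaginary parts vanish.

For the real parts we use the classical formulas $I_z=(H_z-\av{H_z})/\Omega$ and $I_P=P/\Omega=\pa_\theta Y$. The first has mean zero. The second gives
\[
\av{\pa_\theta H_z\cdot\mJ\pa_\theta^{-1}H_z}=-\big\langle(H_z-\av{H_z})\cdot\mJ(H_z-\av{H_z})\big\rangle=0,
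\]
because $\mJ$ is antisymmetric.
\end{proof}

\subsection{The Spectrum at Rest and Admissible Amplitudes}\label{ss:adm}

At rest, solutions of \eqref{lin} proportional to $e^{i\lambda t}$ satisfy
\begin{equation}\label{rest}
\mJ v'+\Big(\mC-\lambda^2\mE-\frac{bb^T}{\omega_0^2-\lambda^2}\Big)v=0 .
\end{equation}
Let $\Delta_0(\lambda)=\sigma(M)$ for the solution with $v(0)=(0,1)$. Let $\mathcal T$ be the finite set of values taken by $\pm\omega_0$ at the critical points of $\omega_0$ and at $m=0,M$.

\begin{lemma}\label{lem:rest}
The function $\Delta_0$ does not vanish for $\im\lambda>0$ or at $\lambda=0$, and $\lambda^2\Delta_0(\lambda)$ has a positive limit as $|\lambda|\to\infty$. It continues holomorphically from the upper half-plane across each point of $\mathbb R\setminus\mathcal T$.
\end{lemma}

\begin{proof}
A zero with $\im\lambda>0$ or $\lambda=0$ gives a mode of the linearized SGN equations. Its displacement $\mathbf X$, with component $\sigma/\ell$, vanishes at the walls. It is not identically zero, since $\sigma'(0)\ne0$. Its elevation is $-\nabla\cdot(h\mathbf X)$. Testing the linearized momentum equation with $\overline{\mathbf X}$ gives
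\[
\lambda^2\int\Big(h|\mathbf X|^2+\tfrac1{12}h^3|\nabla\cdot\mathbf X|^2+h\big|\nabla h\cdot\mathbf X+\tfrac12h\nabla\cdot\mathbf X\big|^2\Big)=\int|\nabla\cdot(h\mathbf X)|^2>0 .
\]
Thus $\lambda^2>0$, a contradiction.

As $|\lambda|\to\infty$, the system for $(Z_1,Z_2)=(\lambda^2\sigma,\pi)$ converges to
\[
Z_1'=H_{sp}Z_1+H_{Yp}^2Z_2,\qquad Z_2'=Z_1-H_{sp}Z_2 .
\]
The off-diagonal coefficients are positive, so $Z_1(M)>0$.

Finally let $\lambda_*\notin\mathcal T$ be real, say positive. The equation $\omega_0(m)=\lambda_*$ has finitely many roots, all interior and simple. Indent the path $[0,M]$ around each root into the side where $\im\omega_0<0$. This does not change $\Delta_0$ for $\im\lambda>0$, and it defines a holomorphic function near $\lambda_*$.
\end{proof}

Let $\Sigma$ be the union of $\mathcal T$ and the real zeros of the continuation. By the lemma, $\Sigma$ is compact and countable, accumulates only at $\mathcal T$, and omits $0$. Define the \emph{exceptional set}
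\begin{equation}\label{exc}
\mathcal E=\big\{x\in[x_0,x_1]:\ k\sqrt{3/h(x)}\in\Sigma\ \text{ for some integer }k\ge1\big\}.
\end{equation}
Only finitely many $k$ contribute and $h$ is finite-to-one, so $\mathcal E$ is closed and countable. It contains the walls and the critical points of $h$.

We call a real function $a\not\equiv0$ on $[x_0,x_1]$ \emph{admissible} if $\supp a\cap\mathcal E=\emptyset$ and if, for every $\beta>1$, there is $C_\beta$ such that $|a^{(j)}|\le C_\beta^{j+1}j!^\beta$ for all $j$. By the Denjoy--Carleman theorem this regularity class contains bump functions. Admissible functions are therefore dense in $L^2$.

\subsection{The Limiting State}\label{ss:limit}

Fix an admissible $a$, and for $\eps\ge0$ set
\[
A(m)=\eps\,a(\xi(m))\sqrt{\omega_0(m)/3}.
\]
Let $S$ be the support of $a\circ\xi$. Let $K$ be a finite union of closed intervals that contains $S$ in its interior and satisfies $\xi(K)\cap\mathcal E=\emptyset$. Then $\omega_0'\neq0$ on $K$.

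The mean force $F(z,|W|^2)=\av{H_z(\cY(z,We^{i\theta}),z)}$ is analytic in its arguments. We define $z_\eps=(s_\eps,p_\eps)$ by
\begin{equation}\label{mean}
\mJ z_\eps'+F(z_\eps,A^2)=0,\qquad s_\eps=s_0\ \text{ at }m=0,M .
\end{equation}
The linearization $L$ of this problem at $\eps=0$ is \eqref{rest} with $\lambda=0$, which is invertible by Lemma~\ref{lem:rest}. So for small $\eps$ there is a unique solution near $z_0$, and $z_\eps-z_0=O(\eps^2)$ in every $C^k$. Put
\[
\omega_\eps(m)=\Omega(z_\eps,A^2),\qquad Y_\eps(m,\theta)=\cY(z_\eps,Ae^{i\theta}).
\]
The \emph{limiting state} is $\big(Y_\eps(m,\omega_\eps t),z_\eps(m)\big)$. In it each column oscillates in place under a constant pressure. It does not solve \eqref{sys}, but our solutions converge to it.

\section{Inviscid Damping for the SGN Equations}\label{sec:main}

In the statement we label columns by their rest position $\xi$, and write $X(\xi,t)$ for their position at time $t$.

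\begin{theorem}\label{thm:main}
Let $d\in\{1,2\}$, let $h$ satisfy \eqref{hyp}, and let $a$ be admissible. There are $\eps_0,C>0$ such that for $0<\eps\le\eps_0$ the equations \eqref{sgn} have a solution $(\zeta,u)\in C^\infty([x_0,x_1]\times[0,\infty))$, with $u=0$ at the walls and with the mass of the lake at rest, that has the following properties.
\begin{enumerate}
\item[(i)] \emph{(Smallness)} For every $k$, $\|(\zeta,u)(0)\|_{C^k}=O(\eps)$ as $\eps\to0$. For all $t\ge0$,
\[
\|\zeta(t)\|_{L^\infty}+\|u_x(t)\|_{L^\infty}\le C\eps .
\]
\item[(ii)] \emph{(Damping)} $\|u(t)\|_{L^\infty}\le C\eps/(1+t)$.
\item[(iii)] \emph{(Final state)} There are smooth functions $X_\eps(\xi)$, $\omega_\eps(\xi)$ and $\zeta_\eps(\xi,\theta)$, the last $2\pi$-periodic in $\theta$, such that
\[
|X(\xi,t)-X_\eps(\xi)|+\big|\zeta(X(\xi,t),t)-\zeta_\eps\big(\xi,\omega_\eps(\xi)t\big)\big|\le\frac{C\eps}{1+t}.
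\]
In every $C^k$ norm,
\[
X_\eps=\xi+O(\eps^2),\qquad \omega_\eps=\sqrt{3/h(\xi)}+O(\eps^2),\qquad \zeta_\eps=\eps\,a(\xi)\cos\theta+O(\eps^2).
\]
\item[(iv)] \emph{(Cascade)} For every integer $k\ge0$ there is $c_k(\eps)\in(0,\infty)$ such that
\[
\lim_{t\to\infty}t^{-k}\,\|\pa_x^k\zeta(t)\|_{L^2(x_0,x_1)}=c_k(\eps).
\]
\end{enumerate}
\end{theorem}

The proof is given in \S\ref{ss:proof}, together with those of the next two statements. The first covers periodic boundary conditions, as used in the computations of \cite{FSC}.

\begin{corollary}[Periodic bottoms]\label{cor:per}
Let $d=1$, and let $h$ be positive, real-analytic, nonconstant, even and $2x_1$-periodic on $\mathbb R$. The solutions of Theorem~\ref{thm:main} on $[0,x_1]$ extend, with $\zeta$ even and $u$ odd, to $C^\infty$ periodic solutions. They are also $y$-independent solutions of the doubly periodic problem.
\end{corollary}

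\begin{corollary}[No fixed resolution suffices]\label{cor:res}
For the solutions of Theorem~\ref{thm:main} there is a constant $C$ such that every finite dimensional subspace $V\subset L^2(x_0,x_1)$ satisfies
\[
\liminf_{t\to\infty}\frac{\dist_{L^2}(\zeta(t),V)}{\|\zeta(t)\|_{L^2}}\ge1-C\eps^2 .
\]
\end{corollary}

\begin{remark}[Conditioning does not detect the cascade]
The bound $\kappa_{\rm ub}$ of \cite{FSC} depends only on pointwise values of $\eta$ and $\nabla h$. By (i) it stays within $O(\eps)$ of its value at rest for all time, while by (iv) the surface slope is unbounded. \rend
\end{remark}

\begin{remark}[The role of the walls]\label{rmk:setup}
Let $\mathcal K(z,I)$ be the energy $P^2/2+H$ of a column with action $I$. Then $\mathcal K_z=F$ and $\mathcal K_I=\Omega$, and $\mathcal K=\eta-h$ when $I=0$. Differentiating $\mathcal K(z_\eps,A^2/2)$ along \eqref{mean} gives
\[
\zeta_\eps(x_1)-\zeta_\eps(x_0)=-\tfrac12\int_0^MA^2\,\pa_m\omega_\eps\du m .
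\]
The oscillating region thus sustains a permanent difference of water level whenever this integral is nonzero. On a periodic domain such differences must cancel, which the symmetry in Corollary~\ref{cor:per} ensures. \rend
\end{remark}

\section{Construction of the Damped Solutions}\label{sec:constr}

\subsection{An Approximate Solution}

\begin{proposition}\label{prop:app}
Let $1<q<3$. There are $\eps_0,T_0,c>0$ such that for $\eps\le\eps_0$ there is a smooth function $s^\ap$ on $[0,M]\times[T_0,\infty)$, equal to $s_0$ at $m=0,M$, with the following properties. If $(Y^\ap,z^\ap)$ is determined by $s^\ap$ as in \S\ref{ss:mass}, then for all $j,k\ge0$,
\begin{gather}
\big|\pa_t^j\pa_m^k\big(Y^\ap-Y_\eps(m,\omega_\eps t),\ z^\ap-z_\eps\big)\big|\le C_{jk}\,\eps\,t^{k-1},\label{close}\\
\|\cP(s^\ap)(t)\|_{C^k}\le C_k\,\eps\exp(-ct^{1/q}).\label{resid}
\end{gather}
For $m\notin K$ the left side of \eqref{close} is $O(t^{-2})$.
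\end{proposition}

The proof is in Appendix~\ref{app:A}.

\subsection{The Averaged Linear Problem}\label{ss:avg}

Evaluate $Q$, $b$ and $\mC$ at $(Y_\eps(m,\theta),z_\eps(m))$, and abbreviate $\omega=\omega_\eps$. With $z=z_\eps$ held fixed, define the smooth functions
\[
\psi=\pa_A\cY(z,Ae^{i\theta}),\qquad \phi=-A^{-1}\pa_\theta\cY(z,Ae^{i\theta}),\qquad \nu=A\,\pa_A\big[\Omega(z,A^2)\big].
\]
Where $A=0$ they equal $\omega^{-1/2}\cos\theta$, $\omega^{-1/2}\sin\theta$ and $0$. Differentiating the orbits of \eqref{aa} with respect to phase and amplitude shows that
\[
\phi(\omega t)\qquad\text{and}\qquad\psi(\omega t)-\nu t\,\phi(\omega t)
\]
solve $y_{tt}+Q(\omega t)y=0$. Their Wronskian has modulus one, because the coordinate $w$ preserves area. Hence, for $g$ compactly supported in time, the solution of $y_{tt}+Q(\omega t)y=g$ that vanishes for large $t$ is
\begin{gather}
y(t)=\int_0^\infty\Gamma(\omega t,r)\,g(t+r)\du r,\label{green}\\
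\Gamma(\theta,r)=\psi(\theta)\phi(\theta+\omega r)-\phi(\theta)\psi(\theta+\omega r)+\nu r\,\phi(\theta)\phi(\theta+\omega r).\notag
\end{gather}

The functions $b$ and $\psi$ are even in $\theta$, and $\phi$ is odd. So we may write
\[
b\phi=\sum_{k\ge1}\phi_k\sin k\theta,\qquad b\psi=\sum_{k\ge0}\psi_k\cos k\theta,\qquad \phi_k(m),\psi_k(m)\in\mathbb R^2 .
\]
For $k\ge2$ these coefficients vanish off $S$, and
\begin{equation}\label{decay}
\|\phi_k\|_{C^N}+\|\psi_k\|_{C^N}\le C_N\,\eps\,k^{-N}\qquad\text{for every }N .
\end{equation}
Averaging in $\theta$ gives
\[
\big\langle b(\theta)\Gamma(\theta,r)b(\theta+\omega r)^T\big\rangle=\tfrac12\sum_{k\ge1}\big[(\phi_k\psi_k^T+\psi_k\phi_k^T)\sin k\omega r+\nu r\,\phi_k\phi_k^T\cos k\omega r\big].
\]
For $\im\lambda>0$, the integral of this kernel against $e^{i\lambda r}$ over $r>0$ is $\sum_k\chi_k$, where
\[
\chi_k=\frac14\sum_\pm\Big[\frac{\phi_k\psi_k^T+\psi_k\phi_k^T}{k\omega\pm\lambda}-\frac{\nu\,\phi_k\phi_k^T}{(k\omega\pm\lambda)^2}\Big].
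\]
Eliminating $y$ from \eqref{lin} and averaging therefore leads to the operator $\mJ\pa_m+\mM$, with
\begin{equation}\label{defM}
\mM(m,\lambda)=\av{\mC}-\lambda^2\mE-\sum_{k\ge1}\chi_k .
\end{equation}
At $\eps=0$ this is \eqref{rest}. For $\eps>0$ each harmonic may contribute a critical layer with a double pole, as in the Taylor--Goldstein equation \cite{Miles}. These terms are not uniformly small as $\im\lambda\to0$.

\begin{proposition}\label{prop:res}
Given $\gamma_1>0$, there are $\eps_0,\alpha,C>0$ such that the following holds for $\eps\le\eps_0$ and $0<\gamma=\im\lambda\le\gamma_1$. If $v\in H^1$, $\sigma\in H^1_0$, and $\mJ v'+\mM v=g_0+g_1'$ with $g_1\in H^1_0$, then
\[
\|v\|_{L^2}\le C\Big(\frac{1+|\lambda|}{\gamma}\Big)^{\alpha}\big(\|g_0\|_{L^2}+\|g_1\|_{L^2}\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:B}.

\subsection{Subexponential Growth Backward in Time}

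The equation $\cP'(s^\ap)\sigma=0$ is equivalent to \eqref{lin} with coefficients evaluated at $(Y^\ap,z^\ap)$. For a solution, put $N_k(t)=\|(\sigma,\sigma_t)(t)\|_{H^{k+1}}$.

\begin{proposition}\label{prop:grow}
There is $\vartheta\in(0,1)$, depending on $h$ and $a$ but not on $q$, with the following property. After decreasing $\eps_0$ and increasing $T_0$ in Proposition~\ref{prop:app}, every solution of $\cP'(s^\ap)\sigma=0$ with values in $H^{k+1}\cap H_0^1$, $k\ge0$, satisfies
\[
N_k(t)\le C_k\exp\big(C_k\,t'^{\vartheta}\big)\,N_k(t'),\qquad T_0\le t\le t' .
\]
\end{proposition}

The proof is in Appendix~\ref{app:C}.

\subsection{Proof of the Main Results}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1: An exact solution for large times. Choose $q\in(1,3)$ and $\mu$ with $\vartheta<\mu<1/q$. We look for $s=s^\ap+\sigma$, so that
\[
\cP'(s^\ap)\sigma=-\cP(s^\ap)-\mathcal Q(\sigma),
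\]
where $\mathcal Q$ is the quadratic Taylor remainder. Fix $k\ge1$. On functions vanishing at $m=0,M$ use the norm
\[
\|\sigma\|_*=\sup_{t\ge T}\,e^{t^\mu}\|(\sigma,\sigma_t,\sigma_{tt})(t)\|_{H^{k+1}} .
\]

By \eqref{close}, the norm of $\cG(s^\ap)^{-1}:H^{k-1}\to H^{k+1}$ and the $C^k$ norms of all coefficients grow at most polynomially in $t$. Suppose $\|g(t)\|_{H^{k-1}}\le e^{-3t^\mu/2}$. By Proposition~\ref{prop:grow} and $\mu>\vartheta$, Duhamel's integral from $t=\infty$ converges. It gives a solution of $\cP'(s^\ap)\sigma=g$ with $\|\sigma\|_*\le C_k$, uniformly in $T$.

For large $T$, on the unit ball,
\[
\|\mathcal Q(\sigma_1)-\mathcal Q(\sigma_2)\|_{H^{k-1}}\le C_kt^{C_k}e^{-2t^\mu}\|\sigma_1-\sigma_2\|_* .
\]
By \eqref{resid}, $\|\cP(s^\ap)\|_{H^{k-1}}\le C_k\eps e^{-2t^\mu}$. We therefore have a contraction of the unit ball for all $T\ge T_k$, where $T_k$ is independent of $\eps$ and may be taken increasing in $k$. The fixed point satisfies $\|\sigma\|_*\le C_k\eps$. By uniqueness in the case $k=1$, the fixed points for different $k$ agree on their common domains.

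Step 2: Continuation to $t=0$. At time $T_1$, $(s,s_t)$ is within $O(\eps)$ of rest in $H^2$. Rest is an equilibrium of the smooth equation \eqref{ode}. So for small $\eps$ the solution extends to $[0,T_1]$ and stays within $O(\eps)$ of rest there.

Suppose $(s,s_t)$ is continuous on $[0,\infty)$ with values in $H^{k+1}$. Then $s_{tt}\in H^{k+1}$ and $Y,p\in H^k$, and $p_m=-s_{tt}-H_s$ gives $p\in H^{k+1}$. For each $m$, $Y$ solves the ordinary differential equation $Y_{tt}=-H_Y(Y,z)$. The parameter $z$, and the data at time $T_{k+1}$, are $H^{k+1}$ functions of $m$. Thus $(Y,Y_t)\in H^{k+1}$ for all $t\ge0$, and $s_m=f(Y,s)$ gives $(s,s_t)\in H^{k+2}$. By induction the solution is smooth.

For fixed $k$, the solution is within $C_k\eps$ of rest in $H^{k+1}$ at time $T_k$. Smooth dependence on data for \eqref{ode} on $[0,T_k]$ gives the first assertion of (i).

Step 3: Asymptotics. By Step 1 and equation \eqref{ode}, the exact solution satisfies \eqref{close} for large $t$. Let $X_\eps=x(s_\eps)$ and $\zeta_\eps=\sqrt3\,Y_\eps+\frac12h(X_\eps)$. In the mass coordinate,
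\[
\zeta=\sqrt3\,Y+\tfrac12h,\qquad u=s_t/\ell,\qquad \nabla\cdot\mathbf u=-\eta_t/\eta .
\]
With \eqref{aa}, \S\ref{ss:limit} and the $H^2$ bounds of Steps 1 and 2, this proves (i)--(iii).

Let $\eta_\eps=h(X_\eps)+\zeta_\eps$. Since $\pa_x=x^{d-1}\eta\,\pa_m$, estimate \eqref{close} gives
\[
t^{-k}\pa_x^k\zeta=\big(X_\eps^{d-1}\,\pa_m\omega_\eps\;\eta_\eps\pa_\theta\big)^k\zeta_\eps\Big|_{\theta=\omega_\eps t}+O(1/t).
\]
Square this and integrate against $\du x=\du m/(x^{d-1}\eta)$. The leading integrand depends on $\theta$ only for $m\in S$, and $\pa_m\omega_\eps\ne0$ on $K$. By the Riemann--Lebesgue lemma the integral converges to that of its $\theta$-average. The limit is positive. Indeed, a periodic function annihilated by a power of $\eta_\eps\pa_\theta$ is constant, and $\zeta_\eps$ is not constant in $\theta$ where $A\neq0$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:per}]
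The depth is even about both walls, so it suffices to treat $m=0$. There $H$ is even in $s$. Let $n$ be odd. Assume that at $m=0$, for all $t$, the even derivatives of $s$ and the odd derivatives of $Y$ and $p$ of order less than $n$ vanish. This is true for $n=1$.

By parity, $\pa_m^np=-\pa_m^{n-1}(s_{tt}+H_s)=0$ at $m=0$, and $y=\pa_m^nY(0,t)$ solves $y_{tt}+H_{YY}y=0$. By the last statement of Proposition~\ref{prop:app}, $H_{YY}=\omega_\eps^2+O(t^{-2})$ at the wall, and $y_t,y_{tt}\to0$. Hence $y_t^2+\omega_\eps^2y^2\to0$. By Gronwall's inequality this quantity changes only by a bounded factor on $[0,\infty)$, so $y\equiv0$. Finally $\pa_m^{n+1}s=\pa_m^nH_p=0$ at $m=0$. This completes the induction, and the reflected solution is smooth.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
The averaging argument of Step 3 shows that $\zeta(t)$ converges weakly in $L^2$ to a function of size $O(\eps^2)$, while $\|\zeta(t)\|_{L^2}\to\eps\|a\|_{L^2}/\sqrt2+O(\eps^2)$. The orthogonal projection of $\zeta(t)$ onto $V$ converges strongly to that of the weak limit. Pythagoras' theorem gives the claim, once $\eps_0$ is small.
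\end{proof}

\section{Discussion and Conclusions}

For planar and axisymmetric basins with analytic, nonconstant depth, we have constructed an infinite dimensional family of small global SGN solutions in which the horizontal motion dies out. The energy passes into vertical oscillations of ever shorter wavelength. These wavelengths eventually fall below the water depth, so the cascade is a property of the model, and we make no claim about the Euler equations. It is nevertheless relevant to computation: the appearance of grid-scale oscillations over a slope need not signal an unstable scheme.

Three questions remain open here. The first is the fate of general small data, which may also excite discrete sloshing modes. The second is the case of periodic bottoms without symmetry, where the level differences of Remark~\ref{rmk:setup} must be balanced. The third is the case of two dimensional bathymetry without symmetry.

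\appendix

\section{Proof of Proposition~\ref{prop:app}}\label{app:A}

We construct a modulated wave in the sense of Whitham \cite{Whitham} as a formal series in $1/t$. Its coefficients are controlled by formal norms in the style of Boutet de Monvel and Kr\'ee \cite{BK}, combined with Nagumo's weights \cite{Nagumo}.

\medskip\noindent
Step 1: Two Banach algebras. Let $\beta=(q+1)/2\in(1,2)$. Consider functions $g=\sum_k\hat g_k(m)e^{ik\theta}$ with $\supp\hat g_k\subset S$ for $k\neq0$. For $0<\delta\le1$ and $n\ge0$ set
\[
\|g\|_\delta=\sum_{k\in\mathbb Z}\sum_{j\ge0}e^{|k|}\,\frac{\big(r_0(1-\delta/2)\big)^j}{j!^\beta}\,\|\pa_m^j\hat g_k\|_{L^\infty},\qquad |g|_n=\sup_{0<\delta\le1}\delta^n\|g\|_\delta .
\]
Fix a function $\varpi(m)$ of Gevrey class $\beta$ with $\varpi\,\omega_0'=1$ near $S$. Choose $r_0$ so small that $A$, $A'$ and $\varpi$ have finite norm $|\cdot|_0$. Analytic functions of $m$ have finite norm for any $r_0$. The norms $|\cdot|_n$ decrease with $n$, and
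\begin{equation}\label{nagumo}
|g\tilde g|_{n+n'}\le|g|_n|\tilde g|_{n'},\qquad |\pa_mg|_{n+\beta}\le C(1+n)^\beta|g|_n .
\end{equation}
The first bound is Leibniz' rule. The second follows from $\|\pa_mg\|_\delta\le C(\delta-\delta')^{-\beta}\|g\|_{\delta'}$ with $\delta'=\delta(n+1)/(n+2)$.

For $0<\rho\le1$, let $\fB$ be the space of formal series $g=\sum_{n\ge0}g_nt^{-n}$ with
\[
\|g\|_\fB=\sum_{n\ge0}\frac{\rho^n}{n!^q}\,|g_n|_{4n}<\infty .
\]
Let $\fA$ be the space with norm $\|g\|_\fB+\|\pa_mg\|_\fB+\|t\pa_tg\|_\fB$. Both are Banach algebras. With constants independent of $\rho$,
\begin{equation}\label{small}
\|t^{-1}g\|_\fA\le C\rho\|g\|_\fB,\qquad
\big\|(t\pa_t)^{-1}\big(\tilde g\;t^{-1}\pa_mg\big)\big\|_\fA\le C\rho\|\tilde g\|_\fB\|g\|_\fB .
\end{equation}
Here $(t\pa_t)^{-1}$ acts on series without constant term. To check \eqref{small}, note that raising the order from $n$ to $n+1$ gains a factor $\rho(n+1)^{-q}$ and four units of the index. By \eqref{nagumo}, the first operation costs at most $C(n+1)^\beta$ and $\beta$ units. The second costs at most $C(n+1)^{2\beta-1}=C(n+1)^q$ and $2\beta$ units.

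In particular, $t^{-1}$, $t^{-1}\pa_m$ and $\pa_t$ have norm $O(\rho)$ on $\fB$. The operator $L^{-1}$ of \S\ref{ss:limit} is built from integration in $m$ and multiplication by analytic functions. It is therefore bounded on the $\theta$-independent part of $\fA$, uniformly in $\rho$. Real-analytic functions of $(z,w)$ act on a neighborhood of $(z_0,0)$ in either algebra through their power series.

\medskip\noindent
Step 2: The profile equations. We seek
\[
z=\underline z+t^{-1}z_1,\qquad w=w^0+t^{-1}w_1,\qquad w^0=We^{i\theta},\qquad Y=\cY(\underline z,w).
\]
The unknowns lie in the following spaces:
\begin{itemize}
\item $W,\underline z\in\fA$ are independent of $\theta$, $W$ is supported in $S$, and $\underline s=s_0$ at $m=0,M$;
\item $z_1=(s_1,p_1)$ has $\av{z_1}=0$ and $(\pa_\theta s_1,p_1)\in\fB$;
\item $w_1\in\fB$ has $\Pi w_1=0$.
\end{itemize}
We also require that $z$ be real, and that the reflection $(\theta,t)\mapsto(-\theta,-t)$ fix $z$ and conjugate $w$. All equations below respect this symmetry, by time reversibility.

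The phase $\theta=\Theta(m,t)$ is defined by $\Theta_t=\omega:=\Omega(\underline z,|W|^2)\in\fA$. This series is even in $t$, so it can be integrated termwise without a logarithm. We obtain $\Theta_m=t\kappa$, where $\kappa=(1+t\pa_t)^{-1}\pa_m\omega$ belongs to $\fB$. Derivatives in $t$ and $m$ become $D_t=\pa_t+\omega\pa_\theta$ and $\pa_m+t\kappa\pa_\theta$. On functions supported in $S$, multiplication by $\kappa$ is inverted by
\[
\kappa^{-1}:=\varpi\big(1+\varpi(\kappa-\omega_0')\big)^{-1}\in\fB .
\]

Write $\mathcal U=(W,\underline z-z_0,z_1,w_1)$. Let $\cR$ denote any analytic $\fB$-valued function of $\mathcal U$ that vanishes at $\mathcal U=0$ and whose differential there is bounded uniformly in $\rho$. The mean and the oscillating part of the second equation in \eqref{sys} are
\begin{align}
&\mJ\underline z_m+F(\underline z,|W|^2)=t^{-1}\cR,\label{Emean}\\
&z_1=\kappa^{-1}\pa_\theta^{-1}\Big[\mJ H_z(Y,z)-t^{-1}\pa_mz_1+t^{-1}\mJ\mE\,(D_t-t^{-1})^2z_1\Big].\label{Eosc}
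\end{align}
In \eqref{Emean} we used $\pa_t^2\underline z=t^{-1}(\pa_t-t^{-1})(t\pa_t\underline z)$. The last term of \eqref{Eosc} involves only $s_1$ and enters only the equation for $p_1$. So the right side of \eqref{Eosc} lies in the space chosen for $z_1$. It can be written as
\begin{equation}\label{Eosc2}
\kappa^{-1}\mJ\pa_\theta^{-1}H_z-\kappa^{-1}t^{-1}\pa_m\pa_\theta^{-1}z_1+t^{-1}\cR .
\end{equation}
In \eqref{Eosc2}, \eqref{Ew} and \eqref{EW}, the coefficients are evaluated at $(\underline z,w^0)$.

By the chain rule, the pair of equations $D_tY=P$, $D_tP=-H_Y(Y,z)$ is equivalent to
\[
D_tw=i\Omega(\underline z,|w|^2)w+w_z\cdot\pa_t\underline z+w_P\big[H_Y(Y,\underline z)-H_Y(Y,z)\big].
\]
Multiply by $t$ and expand about $w^0$. With $\Omega'$ the derivative of $\Omega$ in its second argument,
\begin{equation}\label{Ew}
\begin{split}
(t\pa_tW)e^{i\theta}+\omega(\pa_\theta-i)w_1={}&2i\Omega'\,w^0\re\big(\overline{w^0}w_1\big)+w_z\cdot t\pa_t\underline z\\
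&-w_PH_{Yz}\cdot z_1-\pa_tw_1+t^{-1}\cR .
\end{split}
\end{equation}
Apply $\Pi$, and replace $z_1$ by \eqref{Eosc2}. The displayed terms in $w_1$ drop out because $\Pi w_1=0$. The term in $w_z$ and the contribution of the first term of \eqref{Eosc2} vanish by Lemma~\ref{lem:cancel}. That lemma applies because it is an identity between convergent power series, and $\kappa$ and $\underline z$ do not depend on $\theta$. Prescribing $A$ as the constant term of $W$, we arrive at
\begin{equation}\label{EW}
W=A+(t\pa_t)^{-1}\,\Pi\Big[\kappa^{-1}w_PH_{Yz}\cdot t^{-1}\pa_m\pa_\theta^{-1}z_1+t^{-1}\cR\Big].
\end{equation}

\medskip\noindent
Step 3: Solution of the profile equations. We write the system as $\mathcal U=\Phi(\mathcal U,\eps)$. The component $W$ is given by \eqref{EW}, and $\underline z-z_0$ is obtained by inverting $L$ in \eqref{Emean}. The component $z_1$ is given by \eqref{Eosc}, and $w_1$ is obtained by inverting $\omega(\pa_\theta-i)$ on the remaining harmonics of \eqref{Ew}. By \eqref{small}, $\Phi$ is an analytic map near the origin of the stated spaces, and $\Phi(0,0)=0$.

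Consider $\pa_{\mathcal U}\Phi(0,0)$. Its first two rows are $O(\rho)$ by \eqref{small}. Up to $O(\rho)$, the third row depends only on $W$, and the fourth only on $\underline z$ and $z_1$. The differential is thus a strictly triangular operator, bounded uniformly in $\rho$, plus $O(\rho)$. Fix $\rho$ so small that $1-\pa_{\mathcal U}\Phi(0,0)$ is invertible. The implicit function theorem gives a solution $\mathcal U=O(\eps)$.

The constant term of $\underline z$ solves \eqref{mean}. Hence the series for $(Y,z,\omega)$ has constant term $(Y_\eps,z_\eps,\omega_\eps)$. Its coefficient of order $n\ge1$ is bounded in $C^k_{m,\theta}$ by $C_k\,\eps\,\rho^{-n}n!^q$.

\medskip\noindent
Step 4: Summation. Let $(Y,z,\omega)^{[N]}$ be the partial sums through order $N$, and let $\Theta^{[N]}$ be the termwise primitive of $\omega^{[N]}$. Put $B=2/\rho$. For complex $t$ with $|t|\ge BN^q$, the partial sums are within $C_k\eps$ of their rest values in $C^k_{m,\theta}$, uniformly in $N$.

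Insert the partial sums into the profile form of \eqref{sys}. The residual is holomorphic in $1/t$ and vanishes to order $N$ at $t=\infty$. On the circle $|t|=2BN^q$ it is $O(\eps N^q)$ in $C^k_{m,\theta}$. By the Schwarz lemma it is $O(\eps N^q2^{-N})$ for $|t|\ge4BN^q$. By Cauchy's estimates the same bound holds for its time derivatives when $t\ge5BN^q$.

Choose $\chi\in C_c^\infty(0,2)$ whose integer translates sum to one. Glue the profiles and the phases with the weights $\chi\big((t/5B)^{1/q}-N\big)$, whose time derivatives are bounded. On the overlaps, consecutive partial sums and phases differ by $O(\eps\,t\,2^{-N})$ with all derivatives. So the glued profile has residual $O(\eps\exp(-ct^{1/q}))$ with all derivatives. It differs from $(Y_\eps,z_\eps)$ by $O(\eps/t)$, and $\Theta-\omega_\eps t=O(\eps/t)$, again with all derivatives. Off $S$ the series are independent of $\theta$, hence even in $t$, and the profile differs from its limit by $O(\eps/t^2)$.

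Now set $\theta=\Theta(m,t)$, and call the resulting $s$-component $s^\ap$. Each derivative in $m$ costs a factor $O(t)$. Since $f_Y\ne0$, recomputing $Y$ and $p$ from $s^\ap$ as in \S\ref{ss:mass} changes them only by terms of the size of the residual and its derivatives, times powers of $t$. After decreasing $c$ we obtain \eqref{close} and \eqref{resid}. \qed

\section{Proof of Proposition~\ref{prop:res}}\label{app:B}

We first show that the passage across a simple pole depends continuously on the coefficients, uniformly as the pole approaches the real axis. In this appendix $x$ denotes a local coordinate.

\begin{lemma}\label{lem:layer}
Given $b_0>0$, there is an integer $N$ with the following property. For $\mu>0$ and $\mB\in C^N([-1,1];\mathbb C^{3\times3})$, let $\Psi_\mB(x,x')$ be the transfer matrix of $(x-i\mu)Z'=\mB Z$. On the set where $\|\mB\|_{C^0}\le b_0$ and $\|\mB\|_{C^N}\le b_1$,
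\[
|\Psi_\mB(x,x')|\le C(1+1/\mu)^{2b_0},\qquad |\Psi_\mB(1,-1)^{\pm1}|\le C,
\]
and $\mB\mapsto\Psi_\mB(1,-1)$ is $C$-Lipschitz in the $C^N$ norm. The constant $C$ depends only on $b_0$ and $b_1$.
\end{lemma}

\begin{proof}
The first bound is Gronwall's inequality. We prove the second on the larger set with $b_0,b_1$ replaced by $b_0+1,b_1+1$, taking $N\ge2b_0+5$.

Let $\mB^\flat$ be the Taylor polynomial of $\mB$ at $0$ of degree $N-1$. Choose $\delta\in(0,1]$, depending only on $b_0$ and $b_1$, so that $|\mB^\flat|\le b_0+2$ on the complex disc $|x|\le\delta$. The transfer matrix $\Psi^\flat(x)=\Psi_{\mB^\flat}(x,-\delta)$ is holomorphic on the closed lower half-disc, where $|x-i\mu|\ge|x|$. Any real $x$ with $0<|x|\le\delta$ can be joined to $-\delta$ there by a segment and at most one semicircle. Along this path, Gronwall's inequality gives $|\Psi^\flat(x)^{\pm1}|\le C|x|^{-b_0-2}$.

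The substitution $Z=\Psi^\flat\tilde Z$ yields a system for $\tilde Z$ with matrix
\[
(x-i\mu)^{-1}(\Psi^\flat)^{-1}(\mB-\mB^\flat)\Psi^\flat=O\big(|x|^{N-2b_0-5}\big),
\]
which is bounded. So the transfer matrix across $[-\delta,\delta]$ and its inverse are bounded. Outside this interval the coefficients are bounded.

Finally, $\Psi_\mB(1,-1)$ is a holomorphic function of $\mB\in C^N$. Cauchy's estimate turns the bound on the larger set into a Lipschitz bound on the smaller, convex one.
\end{proof}

\noindent
Step 1: Reductions. Since $|\mM|\le C(1+|\lambda|^2+\gamma^{-2})$, the substitution $v\mapsto v-\mJ^{-1}g_1$ reduces the proposition to the case $g_1=0$. By complex conjugation we may assume $\re\lambda\ge0$.

The set $R=\{0\}\cup\bigcup_{k\ge1}k\,\omega_0(K)$ is closed, and by \eqref{exc} it is disjoint from $\Sigma$. Fix a small $c>0$ with $10c<\min\omega_0$ and $10c<\dist(R,\Sigma)$. Fix $\Lambda>2\max\omega_0$ so large that $|\lambda^2\Delta_0|$ is bounded below for $|\lambda|\ge\Lambda$. We distinguish two cases.

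\medskip\noindent
Step 2: The case $\re\lambda\le\Lambda$ and $\dist(\re\lambda,R)\ge c$. For small $\eps$, all denominators in \eqref{defM} have modulus at least $c/2$ on $K$. With $\bar b=\av b$, write
\[
\mM=\av{\mC}-\lambda^2\mE-\frac{\bar b\bar b^T}{\omega_\eps^2-\lambda^2}+\mM_1 .
\]
The symmetric matrix $\mM_1$ vanishes off $S$. It is holomorphic and $O(\eps)$ within distance $c/4$ of the present range of $\lambda$, and it is real for real $\lambda$. Hence $|\im\mM_1|\le C\eps\gamma$.

Now $\im\lambda^2\ge2c\gamma$, and the second component of $\bar b$ is bounded away from zero. Therefore, for small $\eps$,
\[
-\im\mM=\im(\lambda^2)\Big(\mE+\frac{\bar b\bar b^T}{|\omega_\eps^2-\lambda^2|^2}\Big)-\im\mM_1\ \ge\ \gamma/C
\]
as a quadratic form. The integral $\int v^*\mJ v'$ is real because $\sigma$ vanishes at the ends. Testing the equation with $v$ and taking imaginary parts gives $\|v\|_{L^2}\le C\gamma^{-1}\|g_0\|_{L^2}$.

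\medskip\noindent
Step 3: Layers in the remaining case. Now suppose $\re\lambda\ge\Lambda$ or $\dist(\re\lambda,R)\le c$. Then $\dist(\re\lambda,\mathcal T)\ge9c$. By Lemma~\ref{lem:rest} and compactness,
\begin{equation}\label{lower}
(1+|\lambda|^2)\,|\Delta_0(\lambda)|\ge1/C .
\end{equation}

Call a connected component of $\{m:|k\omega_\eps(m)-\re\lambda|\le c\}$ a \emph{layer of order $k$} if $k=1$ or if it meets $S$. For small $c$, and then small $\eps$, the layers have these properties:
\begin{itemize}
\item They are disjoint, and the number of layers of each order is bounded. Order $k$ occurs only when $k$ is comparable to $1+|\lambda|$.
\item Layers of order $k\ge2$ lie in $K$. Layers of order one stay away from the ends and from the critical points of $\omega_0$.
\item On each layer $|\omega_\eps'|\ge1/C$, and $x=(k\omega_\eps-\re\lambda)/c$ is a coordinate ranging over $[-1,1]$. In it, $k\omega_\eps-\lambda=c(x-i\mu)$ with $\mu=\gamma/c$.
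\end{itemize}
Apart from $k\omega_\eps-\lambda$ on a layer of order $k$, every denominator of a nonzero term in \eqref{defM} has modulus at least $c$.

We study the homogeneous system $v'=\mJ\mM v$ in the variable $Z=\mS v$, where $\mS=\operatorname{diag}(1+|\lambda|^2,1)$. Define the \emph{reduced system} by deleting, on each layer of order $k\ge2$, the terms with denominator $k\omega_\eps-\lambda$. Consider the rational factors that remain in $\chi_k$, outside the layers of order one. If $k\omega_\eps\le|\lambda|/2$, the two signs combine and give $O(k|\lambda|^{-2})$. Otherwise the factors are $O(1)$. In both cases they are $O(k^2/(1+|\lambda|^2))$.

By \eqref{decay} and $H_{pp}=0$, the matrix of the reduced system for $Z$ is therefore bounded outside the layers of order one. There it is also within $C\eps$ of the matrix for $\eps=0$. On layers of order $k\ge2$ its $x$-derivatives are bounded too. All these bounds are uniform in $\lambda$.

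\medskip\noindent
Step 4: Crossing a layer. On a layer of order $k$ the full system has the form
\[
\frac{\du Z}{\du x}=\mB_0Z+\frac{e_1\,(l_1\cdot Z)+e_2\,(l_2\cdot Z)}{x-i\mu}+\frac{e_3\,(l_1\cdot Z)}{(x-i\mu)^2}.
\]
Here $\mB_0$ is bounded in every $C^N$, $l_1=\mS^{-1}\phi_k$ and $l_2=\mS^{-1}\psi_k$. The vector $e_1$ is a smooth multiple of $\mS\mJ\psi_k$, and $e_2,e_3$ are smooth multiples of $\mS\mJ\phi_k$. Since $\mJ$ is antisymmetric,
\[
l_1\cdot e_2=l_1\cdot e_3=0 .
\]
This removes the double pole. Indeed, with the extra unknown $Z_3=l_1\cdot Z/(x-i\mu)$,
\begin{align*}
(x-i\mu)Z'&=(x-i\mu)(\mB_0Z+e_1Z_3)+e_2\,(l_2\cdot Z)+e_3Z_3,\\
(x-i\mu)Z_3'&=-Z_3+l_1'\cdot Z+l_1\cdot(\mB_0Z+e_1Z_3).
\end{align*}
Lemma~\ref{lem:layer} applies to this system, with bounds uniform in $\eps$, $\lambda$ and the layer.

If $k\ge2$, then \eqref{decay} and $|\lambda|\le Ck$ show that all $e_i$ and $l_i$ are $O(\eps k^{-2})$ in $C^N$. Setting them to zero gives the reduced system. So the full and reduced transfer matrices of $Z$ across the layer differ by $O(\eps k^{-2})$.

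If $k=1$, then $\lambda$ is bounded, and we compare with the system for $\eps=0$ on the corresponding layer of $\omega_0$. In the respective coordinates $x$, the coefficients differ by $O(\eps)$ in $C^N$. The endpoints of the two layers differ by $O(\eps)$. So the transfer matrices are bounded and differ by $O(\eps)$.

\medskip\noindent
Step 5: Conclusion. Multiply the transfer matrices along $[0,M]$. Those of the reduced system are bounded between any two points outside the layers of order one. The errors in Step 4 sum to $O(\eps)$. Hence the transfer matrix of the full system is bounded between any two points outside the layers. Across $[0,M]$ it differs by $O(\eps)$ from the one for $\eps=0$.

Let $\Delta_\eps(\lambda)=\sigma(M)$ for the solution with $v(0)=(0,1)$. We have shown that $(1+|\lambda|^2)|\Delta_\eps-\Delta_0|\le C\eps$. For small $\eps$, then, \eqref{lower} holds for $\Delta_\eps$ as well.

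A transfer between two arbitrary points involves at most two incomplete layers. By the first bound of Lemma~\ref{lem:layer}, it is bounded by a fixed power of $(1+|\lambda|)/\gamma$. Variation of constants, with $\pi(0)$ determined by the condition $\sigma(M)=0$, now gives the estimate. \qed

\section{Proof of Proposition~\ref{prop:grow}}\label{app:C}

\noindent
Step 1: Elementary bounds. By \eqref{close}, the coefficients of \eqref{lin} and their time derivatives are bounded in $L^\infty$. Coercivity of $\cG$, applied to the equation and to its time derivative, bounds $\sigma_{tt}$ and $\sigma_{ttt}$ in $H^1$ by $CN_0$. We have $y=D\sigma$. The first equation of \eqref{lin} gives $\pi$, and the second gives $\pi_m$. Hence
\begin{equation}\label{elem}
\|v\|_{H^1}+\|v_t\|_{L^2}\le CN_0,\qquad C^{-1}N_0\le\|(y,y_t)\|_{L^2}\le CN_0,\qquad \Big|\frac{\du N_0}{\du t}\Big|\le C_0N_0 .
\end{equation}
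The lower bound on $(y,y_t)$ comes from integrating $D\sigma=y$ from $m=0$. For large $T_0$ and small $\eps$, the constant $C_0$ does not depend on $q$. Apply Proposition~\ref{prop:res} with $\gamma_1=C_0+1$, and set
\[
\delta=\frac1{6\alpha+12},\qquad \vartheta=1-\frac\delta4 .
\]

\medskip\noindent
Step 2: A weighted solution has no interior maximum. We claim that if $\tau$ is large, $T_*\ge\tau^4$ and $\tau^{-\delta}\le\gamma\le\gamma_1$, then no solution with $N_0(T_*)=1$ satisfies
\begin{equation}\label{max}
e^{\gamma(t-T_*)}N_0(t)\le e^{\gamma_1}\qquad\text{for }|t-T_*|\le\tau .
\end{equation}

Suppose one does. Let $\|\cdot\|_\gamma$ be the $L^2$ norm in $(m,t)$ with weight $e^{2\gamma(t-T_*)}$. Let $\chi(t)$ be a smooth cutoff at scale $\tau$, supported in $|t-T_*|\le\tau$ and equal to one for $|t-T_*|\le\tau/2$. Put
\[
(\tilde y,\tilde v)=\chi\,(y,v),\qquad n=\|\chi\,(y,y_t)\|_\gamma .
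\]
By \eqref{elem}, $n\ge1/C$.

The pair $(\tilde y,\tilde v)$ solves \eqref{lin} with the coefficients of the limiting state, up to errors from the cutoff and from \eqref{close}. By \eqref{elem} and \eqref{max}, these errors have norm at most $C\tau^{1/2}(\tau^{-1}+T_*^{-1})\le C\tau^{-1/2}$. The kernel in \eqref{green} and its first derivatives in $(\theta,r)$ are $O(1+r)$. Young's inequality gives
\begin{equation}\label{nbound}
n\le C\gamma^{-2}\big(\|\tilde v\|_\gamma+\tau^{-1/2}\big).
\end{equation}
Eliminating $\tilde y$ by \eqref{green}, we obtain for all $t\in\mathbb R$
\[
\mJ\tilde v_m+\mE\tilde v_{tt}+V(m,\omega_\eps t,t)=g,\qquad \|g\|_\gamma\le C\gamma^{-2}\tau^{-1/2},
\]
where
\[
V(m,\theta,t)=\mC(\theta)\tilde v(t)-\int_0^\infty b(\theta)\,\Gamma(\theta,r)\;b(\theta+\omega_\eps r)\cdot\tilde v(t+r)\du r .
\]

We now use phase mixing to replace $V$ by its mean. The function $V_1=\pa_\theta^{-1}V$ vanishes for $m\notin S$. A derivative in $m$ at fixed $\theta$ costs a factor $1+r$ in the kernel. So by \eqref{elem} and \eqref{max},
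\[
\Big\|\sup_\theta\big(|V_1|+|\pa_mV_1|\big)\Big\|_\gamma\le C\gamma^{-3}\tau^{1/2}.
\]
For $t\ge T_*/2$ we use the identity
\[
(V-\av V)\big|_{\theta=\omega_\eps t}
=\pa_m\Big[\frac{V_1}{t\,\omega_\eps'}\Big|_{\theta=\omega_\eps t}\Big]-\Big[\pa_m\frac{V_1}{t\,\omega_\eps'}\Big]\Big|_{\theta=\omega_\eps t},
\]
which gains a factor $1/T_*$. For $t<T_*/2$ only lags $r\ge T_*/4$ contribute to $V$. There $V-\av V$ has norm at most
\[
C\tau^{1/2}\int_{T_*/4}^\infty(1+r)e^{-\gamma r}\du r\le C\gamma^{-3}\tau^{1/2}/T_* .
\]
Altogether, with $g_1$ supported in $S$,
\[
\mJ\tilde v_m+\mE\tilde v_{tt}+\av V=g_0+\pa_mg_1,\qquad \|g_0\|_\gamma+\|g_1\|_\gamma\le C\gamma^{-3}\tau^{-1/2}.
\]

Take the Fourier transform in time along the line $\im\lambda=\gamma$. By \S\ref{ss:avg}, the left side becomes $\mJ\pa_m+\mM(m,\lambda)$ applied to the transform of $\tilde v$. For $|\lambda|\le C_1\gamma^{-2}$ we use Proposition~\ref{prop:res}. For larger $|\lambda|$ we use $\|\tilde v_t\|_\gamma\le C(n+\tau^{-1/2})$, which follows from \eqref{elem}. By Plancherel's theorem,
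\[
\|\tilde v\|_\gamma\le C(C_1)\,\gamma^{-3\alpha-3}\tau^{-1/2}+\frac{C\gamma^2}{C_1}\big(n+\tau^{-1/2}\big).
\]
Insert this into \eqref{nbound}, and fix $C_1$ large enough to absorb the term in $n$. We get
\[
n\le C\gamma^{-3\alpha-5}\tau^{-1/2}\le C\tau^{-\delta}.
\]
For large $\tau$ this contradicts $n\ge1/C$, and the claim follows.

\medskip\noindent
Step 3: The case $k=0$. Let $T$ be large, $T\le t\le t'\le2T$, and $\tau=T^{1/4}$. Define a concave weight $\varphi$ as follows. Its slope is $\gamma_1$ on $[t,t+\tau]$, decreases linearly to $\tau^{-\delta}$ over the next interval of length $\tau^2$, and is constant afterward. Thus $|\varphi''|\le\gamma_1\tau^{-2}$.

For a nonzero solution, let $T_*$ maximize $\log N_0+\varphi$ on $[t,t']$. By \eqref{elem} this function increases strictly on $[t,t+\tau]$. If $T_*\le t'-\tau$, then $[T_*-\tau,T_*+\tau]\subset[t,t']$. After normalization, \eqref{max} would hold with $\gamma=\varphi'(T_*)$, contrary to Step 2. So $T_*>t'-\tau$, and
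\[
\log N_0(t)\le\log N_0(T_*)+\varphi(T_*)-\varphi(t)\le\log N_0(t')+C\tau^2+T\tau^{-\delta}\le\log N_0(t')+CT^\vartheta .
\]
Summing over dyadic intervals, and using \eqref{elem} for bounded times, proves the proposition for $k=0$.

\medskip\noindent
Step 4: Higher derivatives. By \S\ref{ss:avg}, the fundamental matrix of $\pa_t^2+Q(m,\omega_\eps t)$ between times $t$ and $t'$ is $O(1+|t-t'|)$, uniformly in $m$. The actual coefficient $Q^\ap=H_{YY}(Y^\ap,z^\ap)$ differs from $Q$ by $O(1/t)$. On a subinterval of $[T,2T]$ of length $c\sqrt T$, with $c$ small, Duhamel's formula bounds the fundamental matrix of $\pa_t^2+Q^\ap$ by $C\sqrt T$. Composing these bounds, that matrix and its inverse are $O(\exp(Ct'^{2/3}))$ for $T_0\le t\le t'$.

Assume the proposition holds for $k$. Elliptic regularity for $\cG$, with \eqref{close} and the equation for $\pi_m$, gives $\|v\|_{H^{k+1}}\le Ct^CN_k$. Differentiating the first equation of \eqref{lin}, we find
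\[
\big\|(\pa_t^2+Q^\ap)\,\pa_m^{k+1}y\big\|_{L^2}\le Ct^CN_k .
\]
Since $y=D\sigma$, the quantities $N_{k+1}$ and $N_k+\|\pa_m^{k+1}(y,y_t)\|_{L^2}$ are comparable up to powers of $t$. Duhamel's formula from time $t'$ and the inequality $\vartheta>2/3$ give the proposition for $k+1$. \qed

\end{document}
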